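# Waiting Allowances in Ride-Hailing: Nearly Full-Control Profit from a Large Fleet of Strategic Drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Human drivers queue in lucrative regions while demand elsewhere is lost. Gao, Wu, Dimakis and Courcoubetis (2024) ask how a platform should respond by routing autonomous vehicles and hiding demand. We show that one further rule recovers nearly all of the loss in large fleets: each driver may queue only for a small multiple of the time she carries customers, plus a small constant. Fares, the flat commission and first-come-first-served dispatch are unchanged.

Consider a stochastic network with $L$ regions, $M$ autonomous vehicles and $N\ge L$ identical drivers who use stationary strategies and have some profitable route. Equilibria exist. In each of them, profit is within $O(\sqrt{L(M+N)})$ times the fare rate of a linear program that bounds the profit under full control, subject to drivers breaking even. In the worst case, no policy achieves a smaller order of gap to this program. Without the rule, optimal demand hiding can lose an unbounded factor. We extend the guarantee to endogenous supply. For time-varying demand and adaptive strategies, we study a discrete-time model in which drivers cannot observe one another directly. With many drivers and many days, a fixed allowance lets each driver secure nearly her share of the largest possible total earnings, whatever the others do.

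## 1. Introduction

A ride-hailing platform can send an autonomous vehicle (AV) wherever it is needed. The driver of a conventional vehicle (CV) decides for herself where to look for a customer, and she often prefers a queue in a good region to an empty drive to a poor one. How much of the resulting loss can a platform recover while it keeps a flat commission and lets drivers choose their routes?

Afèche et al. (2023) study this question for two regions. Gao et al. (2024) formulate it for a mixed fleet on a general network. In their fluid model the platform routes its AVs and decides how much demand to reveal to the CVs, which then form an equilibrium. The resulting bi-level problem $\mathcal{OPT}$ is non-convex, and they approach it with heuristics. Example 1 below shows that even its exact solution can be an arbitrarily small fraction of the profit under full control.

Our starting point is their Proposition 2. The CVs that are moving in equilibrium move as a planner maximizing driver earnings would move them. Waiting times are therefore useful prices, but they are paid in vehicle time. We make waiting scarce for each driver through a *waiting allowance*, so that short queues carry the signals that long queues carried before. The allowance is earned by carrying customers. A driver who wants access to a lucrative region must therefore also work elsewhere, even on trips that she would otherwise refuse.

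**Results and Contributions.** Our theorems concern finitely many drivers and Poisson demand. Their bounds do not depend on travel times or on the pattern of demand.

- For stationary strategies, every equilibrium keeps nearly as many CVs occupied as any central plan that enough drivers find profitable. The shortfall is at most $2\sqrt{LN}$ (Theorem 1). The rule depends only on $L$ and $N$, and drivers may have different costs that the platform does not know.
- On some networks, every policy falls short of the best plan by at least $\sqrt{LN}/e$ (Proposition 2).
- With identical drivers who have some profitable route, linear programming gives a mixed-fleet policy whose equilibria all approach the full-control bound (Theorem 2). All demand not reserved for AVs is revealed.
- With endogenous supply and a common driving cost, a flat commission does nearly as well as hiring drivers at a uniform wage and controlling them (Theorem 3).
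- In a discrete-time model with time-varying demand and identical drivers, each driver can secure nearly a $1/N$ share of the largest total earnings when $N$ and the number of days are large. This holds against any joint strategy of the others, provided they cannot observe her directly (Theorem 4).

**Related Literature.** The closest work is Gao et al. (2024), which extends two-region analyses of Afèche et al. (2023) and Benjaafar et al. (2021). It rests on the closed queueing games of Courcoubetis and Dimakis (2020). They prove that the price of anarchy for the earnings of identical players is 2, by bounding the loss in terms of the waiting mass. They also show that monetary shadow prices remove it. Other monetary remedies make pay depend on place, time or route (Bimpikis et al. 2019, Ma et al. 2022, Jalota and Tsao 2026). Castro et al. (2021) redesign dispatch within a single queue. Asadpour et al. (2023) study pay rules based on fleet utilization, whereas our rule constrains each individual and leaves pay unchanged.

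A second stream concerns allocation without money. The idea that budgets can make non-monetary prices efficient goes back to Hylland and Zeckhauser (1979). Gorokh et al. (2021) and Elokda et al. (2022) develop dynamic versions, and Ashlagi et al. (2022) study waiting times as prices. We budget waiting itself. A fixed budget does not suffice for the platform's objective when driving is costly (Example 1), which is why ours is earned. We know of no earlier non-monetary rule with a near-full-control guarantee for all equilibria on general ride-hailing networks.

A third stream studies centrally controlled fleets. Braverman et al. (2019) justify the fluid bound. Benjaafar and Shen (2023) and Elmachtoub and Shi (2026) obtain relative losses of order $\sqrt{L/N}$ for static policies. We obtain the same order per vehicle when drivers choose their own routes. Our deviation arguments are in the spirit of Roughgarden (2015). Theorem 4 uses the idea that noise hides an individual in a large game (Green 1980, Pai et al. 2014), and an information bound of the kind used by Russo and Zou (2016).

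**Plan for the Paper.** Section 2 gives the model, and Section 3 analyzes CV equilibria under the allowance. Section 4 treats the mixed fleet. Sections 5 and 6 treat endogenous supply and time-varying demand. Section 7 concludes. Proofs are in the Appendices.

## 2. System Model

Customers arrive in region $\alpha\in\{1,\dots,L\}$ according to independent Poisson processes of rate $b_\alpha$. Such a customer travels to region $j$ with probability $q_{\alpha j}$, and a trip from $\alpha$ has mean duration $s_\alpha>0$. An empty move from $i$ to $\alpha$ has mean duration $t_{i\alpha}\ge0$. Durations of different journeys are independent, and journeys are not interrupted. Customers pay $p$ per unit of trip time. As in Gao et al. (2024), dispatch does not depend on destinations.

After a drop-off in $i$, a vehicle chooses the region $\alpha$ of its next pickup. For a matrix $x\ge0$ of rates of these choices, put
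$$y_\alpha(x)=\sum_i x_{i\alpha},\qquad v(x)=\sum_\alpha s_\alpha y_\alpha(x),\qquad T(x)=v(x)+\sum_{i,\alpha}t_{i\alpha}x_{i\alpha}.$$
These are the pickup rates, the mean number of occupied vehicles and the mean number of moving vehicles. A *plan* is an element of the cone
$$\mathcal X=\Big\{x\ge0:\ \sum_\alpha x_{i\alpha}=\sum_\alpha y_\alpha(x)q_{\alpha i}\ \text{ for all } i\Big\}.$$

The platform reveals demand $d\le b$ to the CVs by independent thinning. CVs wait in one first-come-first-served queue per region, and a customer who finds the queue empty is lost. Let $\mathcal X_d$ be the plans that use only regions with $d_\alpha>0$. Expressions involving waiting times range over those regions.

There are $N$ drivers. Driver $k$ receives $a=(1-R)p$ per unit of occupied time, where $R\in(0,1)$ is the commission. She pays $c_k\ge0$ per unit of driving time, and she has opportunity cost $\omega_k\ge0$ per unit of time spent driving or queueing. The basic model of Gao et al. has $c_k=c$ and $\omega_k=0$. Unlike them, we let drivers take breaks.

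A *stationary strategy* is a matrix $\xi\in\mathcal X_d$ with $T(\xi)\le1$. After a drop-off in $i$, the driver chooses $\alpha$ with probability proportional to $\xi_{i\alpha}$. Breaks fill a fraction $1-T(\xi)$ of the time in which she is not queueing. The strategy $\xi=0$ means staying away.

A profile $(\xi^1,\dots,\xi^N)$ defines a closed queueing network with one class per driver. We use its product-form stationary distribution (Baskett et al. 1975, Barbour 1976). The probability that the queues contain the disjoint ordered lists $\sigma_1,\dots,\sigma_L$ is proportional to
$$\prod_\alpha\ \prod_{k\in\sigma_\alpha}\frac{y_\alpha(\xi^k)}{d_\alpha}.\tag{1}$$
If $W_k$ is the probability that driver $k$ is queueing, her realized action rates are $x^k=(1-W_k)\xi^k$. A strategy with several recurrent classes is read as a limit of irreducible strategies that rarely switch between the classes. This is unambiguous because (1) is continuous in the profile.

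We write $V=\sum_k v(x^k)$, so the platform's commission income is $RpV$.

## 3. CV Equilibrium under a Waiting Allowance

### 3.1. Problem Formulation

Let $Q^k_\alpha$ be the mean length of queue $\alpha$ when driver $k$ is removed, and put $w^k_\alpha=(1+Q^k_\alpha)/d_\alpha$. The vector $w^k$ does not depend on her strategy. Part (i) of the next lemma is the mean-value identity of Reiser and Lavenberg (1980).

**Lemma 1.** *For every profile and every driver $k$:*

*(i) $W_k=w^k\cdot y(x^k)$. By varying her strategy, she can realize exactly those $x\in\mathcal X_d$ with $T(x)+w^k\cdot y(x)\le1$.*

*(ii) $\sum_\alpha d_\alpha w^k_\alpha\le L+\big(\sum_{j\ne k}W_j\big)/(1-W_k)$.*

**Definition 1 (Waiting allowance).** Let $0<\epsilon\le1$ and $0<\eta<1$. The $(\epsilon,\eta)$-allowance requires $W_k\le\epsilon v(x^k)+\eta$ of every driver. For $N\ge L$, the *standard allowance* has $\epsilon=\sqrt{L/N}$ and $\eta=\epsilon^3/2$.

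**Definition 2 (CV equilibrium).** A profile of stationary strategies is an equilibrium if each $x^k$ solves
$$\begin{aligned}\max_{x\in\mathcal X_d}\quad& a\,v(x)-c_kT(x)-\omega_k\big(T(x)+w^k\cdot y(x)\big)\\ \text{s.t.}\quad&T(x)+w^k\cdot y(x)\le1,\\&w^k\cdot y(x)\le\epsilon v(x)+\eta.\end{aligned}\tag{2}$$

Each driver takes the others' strategies as given and treats her own allowance as a condition of working, as in Debreu (1952). Equivalently, these are the pure Nash equilibria of the game in which a violation carries a negative payoff. Section 6 treats enforcement by an explicit lockout.

**Proposition 1.** *An equilibrium exists.*

### 3.2. Performance Guarantee

Fix a plan $x^*$, and write $v^*=v(x^*)$ and $T^*=T(x^*)$. Call driver $k$ *willing* if
$$a v^*>c_kT^*+\omega_k(T^*+\epsilon v^*).$$
This says that the plan is profitable for her on average, after a small overhead for waiting. Parts of the plan may lose her money.

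**Theorem 1.** *Let $x^*$ be a plan with $y(x^*)\le d$ for which at least $T^*$ drivers are willing. Every equilibrium under the $(\epsilon,\eta)$-allowance satisfies*
$$V\ \ge\ \frac{1-\eta}{1+\epsilon}\Big(v^*-\frac L\epsilon\Big)-\frac{N\eta}{\epsilon}.\tag{3}$$
*Under the standard allowance, $V\ge v^*-2\sqrt{LN}$.*

The bound holds for all such plans at once, so the platform need not compute or announce any of them.

The proof has two cases. If the waits along the plan exceed the allowance it earns, then the queues are long. Long queues require large allowances, so many CVs must be occupied. Otherwise the plan pays for its own waiting. Every willing driver then works full time and earns at least what the plan would pay her. She drives almost all the time, so she can achieve those earnings only by collecting nearly as much in fares.

**Example 1.** We modify the two-region example of Gao et al. There are no AVs, and all trips end in region 1. Let $s_1=s_2=t_{12}=1$ and $t_{11}=0$. For $0<\beta<1$, take
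$$b_1=\beta N,\qquad b_2=N/2,\qquad c_k=c=\big(\tfrac12+\tfrac\beta4\big)a,\qquad\omega_k=0.$$

Serving a customer from region 2 nets $a-2c<0$. Setting $x_{12}=0$ preserves balance, raises earnings and saves time. Without the allowance, no driver serves region 2, whatever demand is revealed. Hence $V\le\beta N$, both here and in the fluid problem $\mathcal{OPT}$. The same holds under a fixed cap on waiting.

The plan $x^*_{11}=\beta N$, $x^*_{12}=(1-\beta)N/2$ has $T^*=N$ and $v^*=(1+\beta)N/2$. All drivers are willing, since $av^*-cT^*=a\beta N/4$. With all demand revealed and the standard allowance,
$$V\ge(1+\beta)N/2-2\sqrt{2N}.$$
For large $N$, the profit exceeds $\mathcal{OPT}$ by a factor approaching $(1+\beta)/(2\beta)$, which is unbounded as $\beta\to0$. Drivers serve region 2 to earn the right to queue in region 1.

The order of the error in Theorem 1 cannot be improved.

**Proposition 2.** *If $L$ divides $N$, there is a network with a plan satisfying $y(x^*)\le b$ and $v^*=T^*=N$ on which every nonanticipating control of $N$ vehicles has long-run mean occupancy at most $N-\sqrt{LN}/e$.*

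## 4. The Mixed-Fleet Problem

Let $c_k=c$ and $\omega_k=0$, and add $M$ AVs with driving cost $c$. Consider the linear program
$$\begin{aligned}\mathcal{FB}=\max_{x^A,x^C\in\mathcal X}\quad&p\,v(x^A)-c\,T(x^A)+Rp\,v(x^C)\\ \text{s.t.}\quad&y(x^A)+y(x^C)\le b,\quad T(x^A)\le M,\quad T(x^C)\le N,\\&a\,v(x^C)\ge c\,T(x^C).\end{aligned}$$
The long-run rates of any policy satisfy balance, the demand constraint and the two fleet constraints. Thus $\mathcal{FB}$ bounds the profit of a platform that commands every vehicle, provided that drivers break even in total at commission $R$. In particular, $\mathcal{OPT}\le\mathcal{FB}$.

**Theorem 2.** *Suppose that $N\ge L$ and that some plan $x^0$ with $y(x^0)\le b$ has $av(x^0)>cT(x^0)$. Linear programming yields a stationary AV policy and a share of demand reserved for it with the following property. If all remaining demand is revealed to the CVs, every equilibrium under the standard allowance gives the platform a profit of at least*
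$$\mathcal{FB}-p\sqrt{LM}-3Rp\sqrt{LN}.$$

When demand and both fleets grow in proportion on a fixed network, $\mathcal{FB}$ grows linearly and the relative loss vanishes. Also, $\mathcal{FB}$ is concave in $M$. The increasing marginal values of AVs observed by Gao et al. therefore disappear in this limit.

## 5. Extension to Endogenous Supply

Now let the platform buy AVs at amortized cost $I\ge0$ each and choose $R$. There are $N$ potential drivers, with $c_k=c$ and $\omega_1\le\dots\le\omega_N$. Problem (2) already includes their decision of how much to work.

The benchmark is an employer who pays a uniform wage $\omega_n$, obtains up to $n$ full-time drivers, covers their driving costs and controls them:
$$\mathcal{FB}_I=\max\ \big[p\,v(x^A)-(c+I)T(x^A)\big]+\big[p\,v(x^C)-(c+\omega_n)T(x^C)\big].$$
The maximum is over $n\in\{1,\dots,N\}$ and plans with $y(x^A)+y(x^C)\le b$ and $T(x^C)\le n$. It is computed by $N$ linear programs.

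**Theorem 3.** *Suppose that $N\ge L$. A solution of $\mathcal{FB}_I$ yields an AV fleet size $M$, a stationary AV policy with reserved demand, and a flat commission $R\in(0,1)$ with the following property. If all remaining demand is revealed, every equilibrium under the standard allowance gives a profit, net of AV purchases, of at least*
$$\mathcal{FB}_I-2p\sqrt{LM}-3p\sqrt{LN}.$$

For given $n$, the benchmark depends only on the sum $x^A+x^C$ and on how driving time is divided between the fleets. It therefore has a solution in which both fleets serve the same mix of trips. Up to the stated error, nothing is gained by assigning AVs and CVs to different parts of the city.

## 6. Extension to Time-Varying Demand and Adaptive Drivers

Stationary strategies do not react to experience. To allow such reactions, and to drop stationarity of demand, we turn to discrete time.

### 6.1. Problem Formulation

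A season has $K$ days of $H$ periods each. A *market* $e$ is a pair consisting of a region and a period. On day $m$, the number of customers revealed in market $e$ is Poisson with mean $d^m_e$, independently across markets and days. Each ride's destination is drawn independently after matching, from a distribution depending on $(m,e)$.

A ride pays its driver an amount in $[0,\bar r]$. Each journey, including one within a region, takes a positive whole number of periods and has a nonnegative cost. Duration and cost are the same with or without a passenger. Pay, duration and cost may depend arbitrarily on the day, market and destination. Journeys may end after period $H$.

The $N$ drivers are identical, know these data, and choose their starting regions each morning. In each period a free driver rests, drives empty, or requests a ride where she is. If $S$ drivers request and $D$ customers arrive, a uniformly random subset of $\min(S,D)$ drivers is served. Each of the others records a *miss*. As in Bimpikis et al. (2019), an unmatched driver may still move in that period.

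The allowance is a positive integer $B$. A driver who has recorded $B$ misses may not request again that season. Drivers observe only their own actions and outcomes. When we bound one driver's earnings, we let the other $N-1$ pool their observations and use any joint strategy.

For the benchmark, consider one vehicle whose requests are always granted. Restrict it to randomized policies that request in each market $e$ with probability at most $d^m_e/N$. Let $\Lambda_m$ be $N$ times its largest expected net earnings on day $m$, and put $\Lambda=\sum_m\Lambda_m$.

No central control of the $N$ vehicles has expected total net earnings above $\Lambda$. Indeed, the rides and empty moves of a uniformly chosen vehicle define such a policy, because market $e$ supplies at most $d^m_e$ rides in expectation.

### 6.2. Performance Guarantee

**Theorem 4.** *In this model, let $\theta=B/(HK)$ and suppose that $\theta^3\ge16LH/N$. Each driver has a strategy whose expected net earnings, against every joint strategy of the others, are at least*
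$$\frac\Lambda N-\Big(4\theta+e^{-\theta^4K/2}\Big)\bar rHK.$$
*Consequently, in every Nash equilibrium the expected total net earnings are at least $\Lambda-(4\theta+e^{-\theta^4K/2})\bar rNHK$.*

For long seasons and the smallest admissible $B$, the loss per driver and period is $O(\bar r(LH/N)^{1/3})$. The platform needs no demand forecast. With zero driving costs and a flat commission, its income from CVs is proportional to their earnings, so that income is also nearly maximal.

The difficulty is that the others could spend their misses exactly where the driver is about to request. She prevents this by drawing a fresh itinerary each day. The randomness of demand then conceals her position from them.

## 7. Conclusions

In large fleets with stationary strategies, an earned limit on waiting removes nearly all of the platform's loss from selfish repositioning. The mixed-fleet problem then reduces to linear programming, up to an error of the order that randomness can impose on a fully controlled fleet.

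Several limits remain. With positive driving costs, the platform's gain can come partly from drivers, since $\mathcal{FB}$ asks only that they break even. Theorem 4 allows adaptive strategies, but it has a slower rate and concerns driver earnings. None of our theorems covers drivers who see exact queue lengths in real time. Whether the $\sqrt{LN}$ bound survives that information is open.

## Appendix A. Proof of Lemma 1

Let $G$ and $G_k$ be the normalizing constants of (1) with and without driver $k$. Take a configuration of the others with $n_\alpha$ drivers in queue $\alpha$. It extends to the full system in two ways. We can leave $k$ out of the queues, with weight factor 1. Or we can insert her in one of $n_\alpha+1$ positions of queue $\alpha$, with weight factor $y_\alpha(\xi^k)/d_\alpha$. Hence
$$G=G_k\big(1+w^k\cdot y(\xi^k)\big),\qquad 1-W_k=G_k/G.$$

It follows that $x^k=\xi^k/(1+w^k\cdot y(\xi^k))$ and $W_k=w^k\cdot y(x^k)$. The condition $T(\xi^k)\le1$ becomes $T(x^k)+W_k\le1$. Conversely, any $x\in\mathcal X_d$ with $T(x)+w^k\cdot y(x)\le1$ is realized by $\xi=x/(1-w^k\cdot y(x))$. The denominator is positive because $T(x)>0$ for $x\neq0$. This proves (i).

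Given that $k$ is not queueing, the others are distributed as in the system without her. Thus $\sum_{j\ne k}W_j\ge(1-W_k)\sum_\alpha Q^k_\alpha$. Since $d_\alpha w^k_\alpha=1+Q^k_\alpha$, part (ii) follows. ∎

## Appendix B. Proof of Proposition 1

Consider tuples $(x^k,w^k)_{k\le N}$ with $x^k\in\mathcal X_d$, $T(x^k)\le1$ and $w^k_\alpha\in[1/d_\alpha,N/d_\alpha]$. They form a compact convex set. Each tuple continuously determines the strategies
$$\xi^k=\frac{x^k}{\max\{1-w^k\cdot y(x^k),\ T(x^k)\}}.$$
Map the tuple to all $(\hat x^k,\hat w^k)_k$ such that $\hat x^k$ solves (2) at $w^k$, and $\hat w^k$ is the waiting vector computed from these strategies.

The vector $\hat w^k$ is continuous by (1), and it lies in the stated range. The feasible set of (2) is continuous in $w^k$, because $x=0$ satisfies both inequalities strictly. By the maximum theorem, the solution set is nonempty, compact and upper hemicontinuous. It is convex because (2) is linear.

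Kakutani's theorem gives a fixed point. There $x^k$ is feasible in (2), so the denominator above equals $1-w^k\cdot y(x^k)$. By Appendix A, $\xi^k$ realizes $x^k$. ∎

## Appendix C. Proof of Theorem 1

Write $v_k=v(x^k)$, $T_k=T(x^k)$ and $y^*=y(x^*)$. Since $v_k\le1-W_k$, the allowance gives
$$1-W_k\ge\frac{1-\eta}{1+\epsilon},\qquad\sum_jW_j\le\epsilon V+N\eta.$$

**Case 1: $w^k\cdot y^*>\epsilon v^*$ for some $k$.** By $y^*\le d$ and Lemma 1(ii),
$$\epsilon v^*<L+\frac{1+\epsilon}{1-\eta}(\epsilon V+N\eta).$$
Rearranging gives (3).

**Case 2: $w^k\cdot y^*\le\epsilon v^*$ for all $k$.** Let $k$ be willing. Adding a positive multiple of $x^*$ to $x^k$ preserves the allowance constraint in (2) and strictly increases the objective. The time constraint must therefore bind, so
$$T_k=1-W_k\ge1-\epsilon v_k-\eta.\tag{4}$$

The point $x^*/(T^*+w^k\cdot y^*)$ is feasible in (2) and also uses all of her time. It has the same opportunity cost as $x^k$. Put $\Theta=T^*+\epsilon v^*$. Optimality of $x^k$ and $av^*>c_kT^*$ give
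$$av_k-c_kT_k\ge\frac{av^*-c_kT^*}{\Theta}.$$
Combining this with (4),
$$(a+c_k\epsilon)v_k\ \ge\ \frac{av^*-c_kT^*}{\Theta}+c_k-c_k\eta\ =\ (a+c_k\epsilon)\frac{v^*}{\Theta}-c_k\eta.$$

Willingness and $v^*\le T^*$ imply $c_k<a$, so $v_k\ge v^*/\Theta-\eta$. At least $T^*$ drivers are willing, and $\Theta\le(1+\epsilon)T^*$. Summing over them gives $V\ge v^*/(1+\epsilon)-N\eta$, which implies (3).

**The standard allowance.** Put $u=v^*-L/\epsilon=v^*-\sqrt{LN}$. If $u<0$, there is nothing to prove. Otherwise (3) gives $V\ge u-\epsilon u-\eta u-N\eta/\epsilon$. Since $v^*\le T^*\le N$,
$$\epsilon u\le\sqrt{LN}-L,\qquad\eta u\le\eta N\le L/2,\qquad N\eta/\epsilon=L/2.$$
Hence $V\ge u-\sqrt{LN}=v^*-2\sqrt{LN}$. ∎

## Appendix D. Proof of Proposition 2

Let $n=N/L$. Each region has demand rate $n$, and each trip ends in its region of origin. Every trip, and every move between distinct regions, lasts exactly one time unit. Let $t_{ii}=0$. The plan $x^*_{ii}=n$ has $v^*=T^*=N$.

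At time $h$, let $n_\alpha$ count the vehicles that are in region $\alpha$ or moving to it. During $[h,h+1)$, only these vehicles can begin a trip in $\alpha$, and each can begin at most one. Arrivals in this interval are independent of the counts $n_\alpha$.

Let $D$ be Poisson with mean $n$. The function $z\mapsto\mathbb E\min(z,D)$ is concave, and $\sum_\alpha n_\alpha=N$. So the expected number of trips begun in the interval is at most
$$L\,\mathbb E\min(n,D)=N-Ln\,\mathbb P(D=n)\le N-L\sqrt n/e.$$
The last step uses $n!\le e\,n^{n+1/2}e^{-n}$. Trips last one unit, so the same bound applies to long-run mean occupancy. ∎

## Appendix E. Proofs of Theorems 2 and 3

The next bound is of the type proved by Benjaafar and Shen (2023). We include a short derivation.

**Lemma 2.** *Let $x$ be a plan with $y(x)\le b$ and $T(x)\le M$, where $M\ge1$. Reserve demand $y(x)$ for $M$ AVs with their own queues, and let each use strategy $x/M$. Their operating profit is at least $pv(x)-cT(x)-p\sqrt{LM}$.*

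*Proof.* Assume $x\ne0$. Let $\ell\le L$ be the number of pickup regions used, and let $J$ be the number of queueing AVs. By (1),
$$\mathbb P(J=j)\ \propto\ \frac{M!}{(M-j)!}\binom{j+\ell-1}{j}M^{-j}.$$
Thus $M(j+1)\mathbb P(J=j+1)=(M-j)(j+\ell)\mathbb P(J=j)$. Summing over $j$ gives $\mathbb EJ^2=\ell(M-\mathbb EJ)$, so $\mathbb EJ\le\sqrt{LM}$. The total realized rates are $(1-\mathbb EJ/M)x$. The claim follows because $pv(x)-cT(x)\le pM$. ∎

**Proof of Theorem 2.** Let $(\hat x^A,\hat x^C)$ solve $\mathcal{FB}$. A plan $x^0$ as in the hypothesis can be found by linear programming and scaled down so that $T(x^0)\le N$. Choose $\delta\in(0,1)$ with $\delta\,\mathcal{FB}\le Rp\sqrt{LN}$, and set
$$x^A=(1-\delta)\hat x^A,\qquad x^*=(1-\delta)\hat x^C+\delta x^0.$$
This pair is feasible, has value at least $(1-\delta)\mathcal{FB}$, and satisfies $av^*>cT^*$. All $N\ge T^*$ drivers are therefore willing.

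Run the AVs, if any, as in Lemma 2, and reveal $d=b-y(x^A)\ge y(x^*)$. Lemma 2 bounds the AV loss by $p\sqrt{LM}$. Theorem 1 bounds the commission loss by $2Rp\sqrt{LN}$. Adding the loss $\delta\,\mathcal{FB}$ proves the claim. ∎

**Proof of Theorem 3.** Let $(n,x^A,x^*)$ solve $\mathcal{FB}_I$, and let $\Pi^A$ and $\Pi^C$ be the two bracketed terms.

If $\Pi^A\le0$, replace $x^A$ by zero and take $M=0$. Otherwise $I<p$, and we buy $M=\lceil T(x^A)\rceil$ AVs. Rounding costs at most $I\le p\sqrt{LM}$. By Lemma 2, the AVs earn at least $\Pi^A-2p\sqrt{LM}$ net of purchases. Reveal $d=b-y(x^A)$.

It remains to obtain commission income of at least $\Pi^C-3p\sqrt{LN}$. If $\Pi^C\le p\sqrt{LN}$, any commission suffices. Otherwise $v^*>0$ and $\omega_n<p$. Choose $R$ so that
$$a=(c+\omega_n)T^*/v^*+\epsilon p.$$
Then $a>0$ and $(p-a)v^*=\Pi^C-\epsilon pv^*\ge\Pi^C-p\sqrt{LN}>0$, so $R\in(0,1)$. Since $\omega_n<p$, drivers $1,\dots,n$ are willing, and $n\ge T^*$. Theorem 1 gives
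$$(p-a)V\ge(p-a)v^*-2p\sqrt{LN}\ge\Pi^C-3p\sqrt{LN}.\qquad∎$$

## Appendix F. Proof of Theorem 4

### F.1. One Market

**Lemma 3.** *Let $D$ be Poisson with mean $d>0$, and suppose that a given driver requests together with $S$ others. Let $\mu(S)$ be her probability of a miss, and let $D'$ be the number of customers not taken by her. Then:*

*(i) $d\,\mu(S)\le\mathbb E(S-D)^++2$.*

*(ii) The relative entropy of the law of $D'$ with respect to the law of $D$ is at most $14/d$.*

*Proof.* We have $\mu(S)=\mathbb E(1-D/(S+1))^+$. The identity $d\,\mathbb Eg(D)=\mathbb E[Dg(D-1)]$ gives
$$d\,\mu(S)=\mathbb E\frac{D(S+2-D)^+}{S+1}\le\mathbb E(S+2-D)^+.$$
This proves (i).

Let $\pi_j=\mathbb P(D=j)$. The event $D'=j$ occurs if $D=j$ and she misses, or if $D=j+1$ and she is served. Hence
$$\frac{\mathbb P(D'=j)}{\pi_j}-1=\begin{cases}(d-j)/(S+1),&j\le S,\\(d-j-1)/(j+1),&j>S.\end{cases}$$
In both cases the square of this quantity is at most
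$$\frac{2\big[(d-j)^2+(d-j-1)^2\big]}{(j+1)(j+2)}.$$
Since $\pi_j/((j+1)(j+2))=\pi_{j+2}/d^2$, the $\chi^2$-divergence is at most
$$\frac2{d^2}\,\mathbb E\big[(d-D+2)^2+(d-D+1)^2\big]=\frac{4d+10}{d^2}.$$
This is at most $14/d$ when $d\ge1$. When $d<1$, the likelihood ratio lies in $[0,2]$, so the divergence is at most 1. Relative entropy is bounded by $\chi^2$-divergence, which proves (ii). ∎

### F.2. The Strategy

Since $\Lambda/N\le\bar rHK$, resting proves the theorem when $\theta\ge1/4$. Assume $\theta<1/4$.

On each day $m$, independently, the driver rests with probability $3\theta$. Otherwise she follows a policy attaining $\Lambda_m$. After a miss, she draws a destination from that market's distribution, drives there empty, and continues as though she had been served. If she is locked out, she rests for the remainder of the season.

We first analyze the process in which she alone is exempt from the lockout. Real and simulated destinations have the same law, so we may couple them. Her whole itinerary $\Gamma$ for a day is then determined by variables independent of all other randomness. Write $e\in\Gamma$ if she requests in market $e$. Then
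$$\mathbb P(e\in\Gamma)\le(1-3\theta)d^m_e/N.\tag{5}$$
By conditioning on their random choices, we may assume that the others use a deterministic joint strategy.

### F.3. One Day

Condition on the full history before day $m$, and write $d_e=d^m_e$. Let $X_m$ be her number of misses that day. Let $Y_m$ be the others' total number of misses, divided by $N$. We show that, conditionally,
$$\mathbb EX_m\le(1-2\theta)\,\mathbb EY_m+\theta^2H.\tag{6}$$

Let $Z$ record the following for each market $e$: the number $S_e$ of other requesters, the number $D'_e$ of customers not taken by her, which of the others were served, and their destinations. This record determines everything the others observe that day. Let $P_\gamma$ be its law given $\Gamma=\gamma$, and let $P_0$ be its law when she rests.

The record of earlier periods determines each $S_e$. Given that record and $\Gamma$, the variables $D'_e$ of the current period are independent. They are Poisson for $e\notin\Gamma$, and distributed as in Lemma 3 for $e\in\Gamma$. Given $D'_e$, the others who are served form a uniform subset of size $\min(S_e,D'_e)$, whether or not she is present.

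The chain rule for relative entropy therefore gives $\mathrm{KL}(P_\gamma\|P_0)\le\sum_{e\in\gamma}14/d_e$. By (5), the mutual information satisfies
$$\mathrm{MI}(\Gamma;Z)\le\mathbb E\,\mathrm{KL}(P_\Gamma\|P_0)\le14LH/N.\tag{7}$$

Let $\mu_e$ be the miss probability of Lemma 3 for market $e$, and define
$$F(\gamma,Z)=\sum_{e\in\gamma}\mu_e(S_e)\in[0,H].$$
Then $\mathbb EX_m=\mathbb EF(\Gamma,Z)$. Let $\Gamma'$ be a copy of $\Gamma$ independent of $Z$. The variational inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$ gives
$$\frac\theta H\,\mathbb EF(\Gamma,Z)\le\mathrm{MI}(\Gamma;Z)+\log\mathbb E\,e^{\theta F(\Gamma',Z)/H}.$$
Use $\log z\le z-1$, and $e^u-1\le(1+\theta)u$ for $0\le u\le\theta$. With (7), this yields
$$\mathbb EX_m\le\frac{14LH^2}{\theta N}+(1+\theta)\,\mathbb EF(\Gamma',Z).\tag{8}$$

The others record $(S_e-D'_e)^+\ge(S_e-D_e)^+$ misses in market $e$, where the customer count $D_e$ is independent of $S_e$. By (5) and Lemma 3(i),
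$$\mathbb EF(\Gamma',Z)\le\frac{1-3\theta}N\sum_{e:\,d_e>0}\mathbb E\big[d_e\mu_e(S_e)\big]\le(1-3\theta)\Big(\mathbb EY_m+\frac{2LH}N\Big).$$
Substitute this into (8). Since $(1+\theta)(1-3\theta)\le1-2\theta$, we obtain
$$\mathbb EX_m\le(1-2\theta)\,\mathbb EY_m+\frac{16LH^2}{\theta N}.$$
The hypothesis $16LH/N\le\theta^3$ now gives (6).

### F.4. The Season

The others are subject to the lockout, so $\sum_mY_m\le B$ always. Put $\zeta_m=X_m-(1-2\theta)Y_m\in[-H,H]$. By (6), its conditional mean is at most $\theta^2H$. Hence
$$\mathbb E\sum_mX_m\le(1-2\theta)B+\theta^2HK\le B.$$
If $\sum_mX_m\ge B$, then $\sum_m\zeta_m\ge2\theta B=2\theta^2HK$. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\sum_mX_m\ge B\Big)\le\exp\Big(-\frac{2(\theta^2HK)^2}{K(2H)^2}\Big)=e^{-\theta^4K/2}.$$

In the exempt process, each miss costs her at most $\bar r$ relative to her itinerary. Her expected net earnings are therefore at least
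$$(1-3\theta)\Lambda/N-\bar rB\ \ge\ \Lambda/N-4\theta\bar rHK.$$
The actual process agrees with the exempt process until her $B$th miss. Stopping at that point forgoes at most $\bar rHK$, and this happens with probability at most $e^{-\theta^4K/2}$. This proves the individual guarantee. In a Nash equilibrium every driver earns at least this amount, and summing over drivers proves the last statement. ∎
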